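# Sharp moment thresholds for smooth backfitting on estimated functional principal component scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study additive regression on a fixed number of functional principal component scores, estimated from fully observed curves. Han, Müller and Park (2018) obtained the oracle limit distribution of smooth backfitting when the curves have more than ten moments. We determine how many moments are needed, assuming simple eigenvalues, twice continuously differentiable components, a regular score density, and noise with bounded conditional variance and more than $5/2$ moments. Their estimator is well defined under $11/4$ moments and has the oracle distribution under $4$ moments, and neither number can be lowered. After a change of the centering constants, it has the same limit distribution under $11/3$ moments. No estimator can guarantee the oracle rate $n^{-2/5}$ with fewer. For $2<q\le 11/3$ moments, the minimax rate at an interior point is $n^{-2(q-2)/(2q+1)}$, and recentered smooth backfitting attains it with a bandwidth depending on $q$.

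*Keywords:* errors in predictors; functional additive model; heavy tails; minimax rate; oracle property; smooth backfitting

## 1. Introduction

When the predictors of an additive model must be estimated, a basic question is whether the components can be recovered as well as by an oracle who observes the predictors. We consider random functions $X=(X_1,\dots,X_d)$, a scalar response $Y$, and the additive functional score model of Han, Müller and Park [4],

$$Y=f_0+\sum_{j=1}^d\sum_{k=1}^{L_j}f_{jk}(\xi_{jk})+\varepsilon,\qquad E(\varepsilon\mid X)=0. \tag{1}$$

Here $\xi_{jk}$ is the $k$th functional principal component (FPC) score of $X_j$, and $d$ and the $L_j$ are fixed. The model extends that of Müller and Yao [10] to several dependent predictor functions.

In [4], the smooth backfitting method of Mammen, Linton and Nielsen [8] is applied to estimated scores. The main result there, Theorem 2, gives the oracle limit distribution when $E\|X_j\|^q<\infty$ for some $q>10$. The number ten arises because the largest of the $n$ score errors is bounded by $O_p(n^{-1/2+1/q})$, and this bound has to be $o(n^{-2/5})$.

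Jeon and Van Bever [6] extend the method to Hilbertian responses, multivariate components and many kinds of imperfect variables. They also work with the largest error, and for principal component scores they obtain the same bound for $q\ge4$. Singular component scores are treated in [11], and errors that do not vanish in [5]. For kernel regression with generated covariates, Mammen, Rothe and Schienle [9] showed that the leading effect of the first stage is a local average of its errors, an observation that guides our upper bounds. Wu et al. [13] study bias corrections in that setting and leave minimax lower bounds for future work.

Moment conditions matter in practice. Kokoszka, Stoev and Xiong [7] report tail indices between two and four for the scores of intraday return curves. In that range they derive stable limits for the sample eigenfunctions, which no longer converge at rate $n^{-1/2}$.

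The purpose of this paper is to find the exact moment requirements in model (1). Under the regularity conditions (B1)–(B5) below, which we compare with those of [4] in Section 3.2, they are as follows.

| Property | Required in [4] | Sharp condition |
|---|---|---|
| Existence of the estimator and convergence of the algorithm | $q\ge4$ | $q\ge11/4$ |
| Oracle distribution of the estimator of [4] | $q>10$ | $q\ge4$ |
| Oracle distribution of some estimator | $q>10$ | $q\ge11/3$ |

The first two rows refer to bandwidths of order $n^{-1/5}$. Sharpness means that, for each smaller $q>2$, the property fails under some fixed distribution with $q$ moments that satisfies all the other conditions. We also find the pointwise minimax rate for every $q>2$.

The number $11/3$ results from two effects. With $q<4$ moments, a few very large curves can rotate an eigenfunction by an angle $n^{-(q-2)/q}$. Moderately large curves can also concentrate in a smoothing window of width $h$, where they magnify the effect of the rotation by $h^{-1/q}$. At $h=n^{-1/5}$, the product is $n^{-2/5}$ exactly when $q=11/3$. Our lower bound shows that no method escapes this interaction. The estimator of [4] has a further error, caused by scores that cross the boundary of the estimation region. This error only shifts each component by a constant, and we show how to remove it.

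Section 2 defines the estimators, Section 3 states the results, and Section 4 contains the proofs.

## 2. Methodology

### 2.1. Range of estimation and constraints

Let $X_j$ take values in $L_2(\mathcal I_j)$ for an interval $\mathcal I_j$. Write $\mu_j$ for its mean and $\mathcal C_j$ for its covariance operator, with eigenvalues $\lambda_{j1}\ge\lambda_{j2}\ge\cdots$ and eigenfunctions $\phi_{jk}$. Then $\xi_{jk}=\langle X_j-\mu_j,\phi_{jk}\rangle$. We abbreviate the pairs $(j,k)$ by $a,b\in\{1,\dots,D\}$, where $D=\sum_jL_j$, and put $\xi=(\xi_a)$ and $m(z)=f_0+\sum_af_a(z_a)$.

The components are estimated on a rectangle, which we take to be $I=[0,1]^D$. Let $p_0=P(\xi\in I)$, and let $p_a$ and $p_{ab}$ be the densities of $\xi_a$ and $(\xi_a,\xi_b)$ given $\xi\in I$. As in [4], the components are identified by

$$\int_0^1f_a(u)p_a(u)\,du=0,\qquad 1\le a\le D. \tag{2}$$

### 2.2. Smooth backfitting with estimated scores

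Let $(X^i,Y^i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The estimated scores are $\hat\xi^i_{jk}=\langle X_j^i-\hat\mu_j,\hat\phi_{jk}\rangle$. Here $\hat\mu_j$ is the sample mean, and the $\hat\phi_{jk}$ are the eigenfunctions of the sample covariance operator $\hat{\mathcal C}_j$, signed so that $\langle\hat\phi_{jk},\phi_{jk}\rangle\ge0$.

For a kernel $K$ and bandwidths $h_a$, define

$$k_a(u,z)=\frac{K((u-z)/h_a)}{\int_0^1K((t-z)/h_a)\,dt},\qquad \mathcal K_ag(z)=\int_0^1k_a(u,z)g(u)\,du,\qquad u,z\in[0,1].$$

Let $\mathbb I^i=1(\hat\xi^i\in I)$ and $\hat p_0=n^{-1}\sum_i\mathbb I^i$. Let $\hat f_0$, $\hat p_a(u)$, $\hat p_{ab}(u,v)$ and $\hat p_a(u)\tilde f_a(u)$ be the averages, over the $i$ with $\mathbb I^i=1$, of

$$Y^i,\qquad k_a(u,\hat\xi_a^i),\qquad k_a(u,\hat\xi_a^i)k_b(v,\hat\xi_b^i),\qquad k_a(u,\hat\xi_a^i)Y^i,$$

respectively. The estimator $\hat f=(\hat f_1,\dots,\hat f_D)$ of [4] solves

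$$\hat f_a(u)=\tilde f_a(u)-\hat f_0-\sum_{b\ne a}\int_0^1\hat f_b(v)\frac{\hat p_{ab}(u,v)}{\hat p_a(u)}\,dv,\qquad \int_0^1\hat f_a\hat p_a=0. \tag{3}$$

The backfitting algorithm starts from a square integrable tuple $\hat f^{[0]}$ satisfying the constraints and updates the components in turn by (3). We write $\hat f^{[l]}$ for the result of $l$ cycles. A star marks a quantity computed from the true scores. Thus $\mathbb I^{*i}=1(\xi^i\in I)$, and $\hat f^*$ is the oracle estimator.

### 2.3. Recentering the components

The constraint in (3) is discontinuous in the scores, through $\mathbb I^i$. We soften it with a taper whose vanishing moments prevent additional bias. The function

$$\chi(t)=-(1-t)_+(1-8t+10t^2),\qquad t\ge0,$$

satisfies $\chi(0)=-1$ and $\int_0^1\chi(t)\,dt=\int_0^1t\chi(t)\,dt=0$. With $h$ the common order of the bandwidths, specified in (B2) below, set

$$\omega(z)=1(z\in I)\prod_{b=1}^D\bigl\{1+\chi(z_b/h)+\chi((1-z_b)/h)\bigr\}.$$

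This function is bounded, equals one on $[h,1-h]^D$, and is Lipschitz on $\mathbb R^D$ with constant $O(1/h)$. Let $[x]$ be the point of $[h,1-h]$ nearest to $x$. The recentered estimator $\check f_a$ is defined by

$$\check f_a=\hat f_a-\Lambda_a(\hat f_a),\qquad 
\Lambda_a(g)=\frac{\sum_i\mathbb I^i\bigl\{\mathcal K_ag(\hat\xi_a^i)+(\omega(\hat\xi^i)-1)\,\mathcal K_ag([\hat\xi_a^i])\bigr\}}{\sum_i\omega(\hat\xi^i)}. \tag{4}$$

No further iteration is needed. Adding $\sum_a\Lambda_a(\hat f_a)$ to the intercept leaves the fitted regression function unchanged. An estimator is set to zero when it is not well defined.

## 3. Theoretical properties

### 3.1. Average error of the FPC estimators

Let $|\cdot|$ be the maximum norm on $\mathbb R^D$. We measure the errors $e^i=\hat\xi^i-\xi^i$ by

$$\rho_q=\Bigl(n^{-1}\sum_{i=1}^n|e^i|^q\Bigr)^{1/q}.$$

Our condition on the curves is the following.

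**(M$_q$)** For each $j$, $E\|X_j\|^q<\infty$ and $\lambda_{j1}>\dots>\lambda_{j,L_j+1}$.

The next proposition rests on the classical Marcinkiewicz–Zygmund truncation. Related rates appear in [7].

**Proposition 1.** *Assume (M$_q$) with $2<q\le4$, and let $Z^i=1+\max_j\|X^i_j-\mu_j\|$. Then $|e^i|\le\theta_nZ^i$ for all $i$, where $\theta_n=O_p(n^{-(q-2)/q})$. Hence $\rho_q=O_p(n^{-(q-2)/q})$. If $q<4$, both bounds hold with $o_p$.*

**Proof.** Let $U^i=(X_j^i-\mu_j)\otimes(X_j^i-\mu_j)$ and $s=q/2$. In the Hilbert–Schmidt norm,

$$E\Bigl\|n^{-1}\sum_iU^i-\mathcal C_j\Bigr\|\le\bigl\{n^{-1}E\|U^1\|^21(\|U^1\|\le n^{1/s})\bigr\}^{1/2}+2E\|U^1\|1(\|U^1\|>n^{1/s}).$$

The right side is $O(n^{1/s-1})$, and for $s<2$ it is $o(n^{1/s-1})$ by dominated convergence. Since $\|\hat\mu_j-\mu_j\|=O_p(n^{-1/2})$, the same orders hold in probability for $\|\hat{\mathcal C}_j-\mathcal C_j\|$. By Lemma 4.3 of [1],

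$$\|\hat\phi_{jk}-\phi_{jk}\|\le2\sqrt2\,\|\hat{\mathcal C}_j-\mathcal C_j\|\big/\min_{l\le k}(\lambda_{jl}-\lambda_{j,l+1}).$$

It remains to note that $e^i_{jk}=\langle X_j^i-\mu_j,\hat\phi_{jk}-\phi_{jk}\rangle-\langle\hat\mu_j-\mu_j,\hat\phi_{jk}\rangle$. □

### 3.2. Theory for smooth backfitting under few moments

We use the following conditions.

**(B1)** $K$ is a symmetric Lipschitz probability density on $\mathbb R$ that vanishes outside $[-1,1]$.

**(B2)** $h=n^{-\gamma}$ for some $0<\gamma\le1/5$, and $h_a/h\to c_a\in(0,\infty)$.

**(B3)** On a cube $J$ containing $I$ in its interior, the law of $\xi$ has a bounded density $p$. The restriction of $p$ to $I$ is positive and continuously differentiable.

**(B4)** Each $f_a$ is twice continuously differentiable on a neighborhood of $[0,1]$.

**(B5)** $E|\varepsilon|^\alpha<\infty$ for some $\alpha>5/2$, $E(\varepsilon^2\mid X)$ is bounded, and $v_a(u)=E(\varepsilon^2\mid\xi_a=u,\xi\in I)$ is continuous on $[0,1]$.

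Three of these requirements are not listed in [4]: regularity slightly beyond $I$, differentiability of the joint density, and a bounded conditional variance. Properties of this kind are nevertheless used there. Lemma 1 of [4] bounds the probability of a shell around $\partial I$ by its volume, the bias formula contains the gradient of $p$, and Lemma 2 applies an exponential inequality conditionally on the curves.

Theorems 1 and 2 also have versions for *general errors*. In these, $X$ is any random element, $\xi$ is a function of $X$, model (1) holds, and the $\hat\xi^i$ are arbitrary measurable functions of $X^1,\dots,X^n$. For a tuple $g$ of functions on $[0,1]$, $\|g\|_s$ denotes the sum of the $L_s$ norms of its components.

**Theorem 1.** *Assume (B1)–(B3). Assume also either (M$_{11/4}$) and $\gamma=1/5$, or general errors with $\rho_q=o_p(h^{1+1/q})$ for some $q\ge1$. There are constants $C<\infty$ and $\kappa<1$ such that, with probability tending to one, (3) has a unique solution and*

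$$\|\hat f^{[l]}-\hat f\|_2\le C\kappa^l\|\hat f^{[0]}-\hat f\|_2\qquad\text{for all }l.$$

To state the limit distribution, let $\kappa_2=\int t^2K(t)\,dt$ and

$$\tilde\beta_a(u)=\frac{\kappa_2}{p_a(u)}\Bigl\{c_a^2f_a'(u)p_a'(u)+\sum_{b\ne a}c_b^2\int_0^1f_b'(v)\,\partial_vp_{ab}(u,v)\,dv\Bigr\}.$$

Let $\beta^*$ be the solution of

$$\beta_a^*(u)+\sum_{b\ne a}\int_0^1\beta_b^*(v)\frac{p_{ab}(u,v)}{p_a(u)}\,dv=\tilde\beta_a(u),\qquad\int_0^1\beta_a^*p_a=\kappa_2c_a^2\int_0^1f_a'p_a', \tag{5}$$

and put

$$\beta_a=\beta_a^*+\tfrac12\kappa_2c_a^2f_a'',\qquad \sigma_a^2(u)=\frac{v_a(u)\int K^2}{c_a\,p_0\,p_a(u)},\qquad I_a^\circ=[2h_a,1-2h_a].$$

**Theorem 2.** *Assume (B1)–(B5) with $\gamma=1/5$.*

*(i) Assume either (M$_{11/3}$), or general errors with $\rho_q=o_p(n^{-(2q+1)/(5q)})$ for some $q>2$. Then*

$$\sup_{u\in I_a^\circ}|\check f_a(u)-\hat f_a^*(u)|=o_p(n^{-2/5}).$$

*For every $(u_1,\dots,u_D)\in(0,1)^D$, the variables $n^{2/5}\{\check f_a(u_a)-f_a(u_a)\}$ converge jointly in distribution to independent $N(\beta_a(u_a),\sigma_a^2(u_a))$ variables. Moreover, $\check f_a-f_a$ is $O_p(n^{-2/5})$ in $L_2(I_a^\circ)$, $O_p(n^{-2/5}\sqrt{\log n})$ uniformly on $I_a^\circ$, and $O_p(n^{-1/5})$ uniformly on $[0,1]$.*

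*(ii) Under (M$_4$), all these conclusions also hold for $\hat f_a$.*

The general version in [4] assumes $\max_i|e^i|=O_p(n^{-2/5-c})$ for some $c>0$, which implies our condition for large $q$.

Our statement departs from the printed one in [4] in two details, and in both it agrees with the expansion (28) of that paper. First, the variance involves $\varepsilon$ rather than $Y$. Second, the $L_2$ rate is stated on $I_a^\circ$, because the boundary bias of the local constant fit in general contributes $n^{-3/10}$ to the norm on $[0,1]$.

### 3.3. Optimality of the moment conditions

We first show that the exponents for the estimator $\hat f$ cannot be reduced.

**Theorem 3.** *Assume (B1) and (B2) with $\gamma=1/5$, and let $D=1$.*

*(i) For each $2<q<11/4$, there is a distribution satisfying (M$_q$) and (B3)–(B5) under which, with probability tending to one, $\hat p_1$ vanishes on a subinterval of $[0,1]$. Equation (3) is then undefined.*

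*(ii) For each $2<q<4$, there is a distribution satisfying (M$_q$) and (B3)–(B5) under which $n^{2/5}|\hat f_1(u)-f_1(u)|\to\infty$ in probability for every $u\in(0,1)$.*

We now allow arbitrary estimators and arbitrary $d,L_1,\dots,L_d$. For each $j$, fix orthonormal functions $\psi_{j1},\dots,\psi_{j,L_j+1}$. Let $\mathcal P_q(B)$ be the class of laws that satisfy (1), (2) and (B3)–(B5) with $J=[-1,2]^D$, have $\langle\phi_a,\psi_a\rangle\ge1/2$ for all $a$, and for which

$$(E\|X_j\|^q)^{1/q},\quad \max_{k\le L_j}\frac1{\lambda_{jk}-\lambda_{j,k+1}},\quad \sup_Jp,\quad \sup_I\Bigl(\frac1p+|\nabla p|\Bigr),\quad \sup_{\mathbb R}(|f_a'|+|f_a''|),\quad E(\varepsilon^2\mid X),\quad E|\varepsilon|^3$$

are all at most $B$. The $\psi_a$ make the signs of the eigenfunctions identifiable. On this class we sign $\hat\phi_a$ by $\langle\hat\phi_a,\psi_a\rangle\ge0$.

**Theorem 4.** *Fix $q>2$, an index $a$, a point $u\in(0,1)$ and a sufficiently large $B$. Let*

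$$\gamma=\min\Bigl\{\frac15,\frac{q-2}{2q+1}\Bigr\},\qquad r_n=n^{-2\gamma}.$$

*(i) Under (B1) and (B2) with this $\gamma$,*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P_q(B)}P\bigl(|\check f_a(u)-f_a(u)|>Cr_n\bigr)=0.$$

*(ii) For some $c>0$, with the infimum taken over all estimators,*

$$\liminf_{n\to\infty}\inf_{T_n}\sup_{P\in\mathcal P_q(B)}P\bigl(|T_n-f_a(u)|\ge cr_n\bigr)>0.$$

*(iii) Let $q<11/3$. For every sequence of estimators $T_n$ and every positive sequence $x_n\to0$, there is a single $P\in\mathcal P_q(B)$ such that $P(|T_n-f_a(u)|\ge x_nr_n)\ge1/5$ for infinitely many $n$.*

Taking $x_n=1/\log n$ in (iii) shows that $n^{2/5}\{T_n-f_a(u)\}$ is not tight under $P$. Hence the exponent $11/3$ in Theorem 2(i) cannot be lowered by any choice of estimator.

## 4. Technical details

Positive constants $c,C$ may change from line to line. Inequalities between random quantities are understood to hold with probability tending to one.

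### 4.1. Preliminary results

By (B1), $0\le k_a\le C/h$, and $k_a(u,z)=0$ for $|u-z|>h_a$. The function $k_a$ is Lipschitz in both arguments with constant $C/h^2$, and $\int_0^1k_a(u,z)\,du=1$. The function $\ell_a(u)=\int_0^1k_a(u,z)\,dz$ takes values in $[1/2,2]$. For $u\in I_a^\circ$, we have $k_a(u,z)=h_a^{-1}K((u-z)/h_a)$ and $\ell_a(u)=1$.

It follows that $\int|k_a(u,z)-k_a(u,z')|\,du\le C|z-z'|/h$, and that

$$\|\mathcal K_ag-g\|_\infty\le Ch\operatorname{Lip}(g),\qquad \operatorname{Lip}(\mathcal K_ag)\le C\min\{\operatorname{Lip}(g),\|g\|_\infty/h\}. \tag{6}$$

For the bound on $\operatorname{Lip}(\mathcal K_ag)$ by $\operatorname{Lip}(g)$, take $|z-z'|\le h$ and subtract the constant $g(z)$ from $g$.

We use two standard consequences of Bernstein's inequality on a grid of polynomial size. First, simultaneously for all rectangles $G\subset J$,

$$n^{-1}\#\{i:\xi^i\in G\}\le C\{\operatorname{vol}(G)+n^{-1}\log n\}. \tag{7}$$

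Second, let $G_t$, $t\in[0,1]^2$, be nonrandom functions that are $n$-Lipschitz in $t$ and satisfy $|G_t|\le b_n$ and $\operatorname{Var}G_t(\xi)\le s_n^2$. Then

$$\sup_t\Bigl|n^{-1}\sum_iG_t(\xi^i)-EG_t(\xi)\Bigr|=O_p\Bigl(s_n\sqrt{\tfrac{\log n}n}+(1+b_n)\tfrac{\log n}n\Bigr). \tag{8}$$

Note also that $(nh)^{-1/2}\le n^{-2/5}\le h^2$ under (B2).

**Lemma 1.** *Assume (B2) and (B5). Let $w_i(u)$, $u\in[0,1]$, be functions of $X^1,\dots,X^n$. Suppose that, with probability tending to one, they are bounded by $C/h$, are $n$-Lipschitz in $u$, and satisfy $\sup_un^{-1}\sum_iw_i(u)^2\le s_n^2$ for a nonrandom $s_n$. Then*

$$\sup_u\Bigl|n^{-1}\sum_iw_i(u)\varepsilon^i\Bigr|=O_p\bigl(s_n\sqrt{\log n/n}\bigr)+o_p(h^2).$$

**Proof.** Let $\tau=n^{2/5}/(\log n)^2$. Since $n\tau^{-\alpha}\to0$, we may replace $\varepsilon^i$ by $\varepsilon^i1(|\varepsilon^i|\le\tau)$. Centering these variables given $X^i$ changes the average by $O_p(h^{-1}\tau^{1-\alpha})=o_p(n^{-2/5})$, uniformly in $u$. Now apply Bernstein's inequality conditionally on $X^1,\dots,X^n$, on a grid of mesh $n^{-3}$. It gives $O_p(s_n\sqrt{\log n/n}+\tau\log n/(nh))$, and the last term is at most $n^{-2/5}/\log n$. □

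We next write (3) as an operator equation, following the Hilbert space approach of [8]. Define

$$(Qg)_a(u)=\sum_{b\ne a}\int_0^1Q_{ab}(u,v)g_b(v)\,dv,\qquad Q_{ab}(u,v)=\frac{p_{ab}(u,v)}{p_a(u)}-p_b(v),\qquad A=\mathrm{Id}+Q.$$

The operator $A$ is self-adjoint on $\prod_aL_2(p_a)$, and

$$\langle Ag,g\rangle=\sum_a\Bigl(\int g_ap_a\Bigr)^2+\operatorname{Var}\Bigl(\sum_ag_a(\xi_a)\Bigm|\xi\in I\Bigr)\ge c\|g\|_2^2. \tag{9}$$

The inequality holds because variances given $\xi\in I$ are comparable to variances under the uniform law on $I$, whose coordinates are independent. Thus $A$ has a bounded inverse on $L_2$. The identity $A^{-1}=\mathrm{Id}-QA^{-1}$ shows that the inverse is also bounded in the supremum norm.

Define $\hat Q$ and $\hat A$ in the same way from $\hat p_a$ and $\hat p_{ab}$, and put $(\hat\Pi g)_a=g_a-\int g_a\hat p_a$. The operator $\hat Q$ annihilates constant tuples, and $\int(\hat Qg)_a\hat p_a=0$ for every $g$. Hence (3), including its constraints, is equivalent to $\hat A\hat f=(\tilde f_a-\hat f_0)_a$.

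The *residual* of a constant $g_0$ and a bounded tuple $g$ is the tuple $R$ given by

$$\hat p_0\hat p_a(u)R_a(u)=n^{-1}\sum_i\mathbb I^ik_a(u,\hat\xi_a^i)\Bigl\{Y^i-g_0-g_a(u)-\sum_{b\ne a}\mathcal K_bg_b(\hat\xi_b^i)\Bigr\}.$$

Let $\eta=\eta_n\to0$ be nonrandom with $\eta\ge(\log n)^{-2}$, and let $\pi_n$ be the fraction of indices with $|e^i|>\eta h$. Call $i$ a *crossing* if $\mathbb I^i\ne\mathbb I^{*i}$, and let $\nu_n$ be the fraction of crossings. Finally, put

$$W_a(u)=\{i:\mathbb I^i=1,\ |\hat\xi_a^i-u|\le h_a\}\cup\{i:\mathbb I^{*i}=1,\ |\xi_a^i-u|\le h_a\}.$$

**Lemma 2.** *Assume (B1)–(B3) and $\pi_n=o_p(h)$.*

*(i) We have $\nu_n\le\pi_n+C\eta h$, $\sup_u\#W_a(u)\le Cnh$, $\hat p_0=p_0+o_p(1)$ and $\|\hat p_a-\ell_ap_a\|_\infty=o_p(1)$. Also $\hat Q-Q=o_p(1)$ in operator norm, for both $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Consequently, $\hat A^{-1}$ exists and $\hat A^{-1}-A^{-1}=o_p(1)$ in these norms.*

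*(ii) If $\pi_n=o_p(h^2)$, then $\hat p_{ab}\le C$. Moreover, for all $(g_0,g)$ with residual $R$, and for all bounded tuples $x$,*

$$\hat f-\hat\Pi g=\hat\Pi\hat A^{-1}R,\qquad \|\hat\Pi\hat A^{-1}x-x\|_\infty\le C\|x\|_1. \tag{10}$$

**Proof.** A crossing with $|e^i|\le\eta h$ has $\xi^i$ within $\eta h$ of $\partial I$. An index in $W_a(u)$ with $|e^i|\le\eta h$ has $\xi^i\in J$ and $|\xi_a^i-u|\le h_a+\eta h$. The two counting bounds therefore follow from (7). The bound on $\nu_n$ gives $\hat p_0=p_0+o_p(1)$.

The weights

$$w_i(u)=\mathbb I^ik_a(u,\hat\xi_a^i)-\mathbb I^{*i}k_a(u,\xi_a^i) \tag{11}$$

vanish for $i\notin W_a(u)$ and are bounded by $C/h$. They are bounded by $C\eta/h$ if $i$ is not a crossing and $|e^i|\le\eta h$. The same three statements hold for

$$\int_0^1\bigl|\mathbb I^ik_a(u,\hat\xi_a^i)k_b(v,\hat\xi_b^i)-\mathbb I^{*i}k_a(u,\xi_a^i)k_b(v,\xi_b^i)\bigr|\,dv.$$

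Summing over $i$, we find that $\|\hat p_a-\hat p_a^*\|_\infty$ and $\sup_u\int|\hat p_{ab}-\hat p_{ab}^*|(u,v)\,dv$ are at most $C(\eta+\pi_n/h)=o_p(1)$.

By (8), uniformly in $u$ and $v$,

$$\hat p_a^*(u)=\ell_a(u)p_a(u)+o_p(1),\qquad \hat p_{ab}^*(u,v)=\ell_a(u)\ell_b(v)p_{ab}(u,v)+o_p(1).$$

In particular, $c\le\hat p_a\le C$. Since $\ell_b=1$ outside a set of length $4h_b$, we get $\sup_u\int|\hat Q_{ab}-Q_{ab}|\,dv=o_p(1)$. Also $\sup_v\int|\hat Q_{ab}-Q_{ab}|\,du\le C$, because $\int\hat p_{ab}(u,v)\,du=\hat p_b(v)$. The first bound gives convergence for the supremum norm. The two together give it for $L_2$, by Schur's test.

For (ii), (7) yields $\hat p_{ab}\le Ch^{-2}(\pi_n+h^2)\le C$, so that $\|\hat Qx\|_\infty\le C\|x\|_1$. The tuples $\hat A(\hat f-g)$ and $R$ differ by constants, which $\hat A$ fixes and $\hat\Pi$ removes. This proves the identity in (10). The inequality follows from

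$$\hat\Pi\hat A^{-1}x=\hat\Pi x-\hat\Pi\hat A^{-1}\hat Qx. \tag{12}$$

This completes the proof. □

With $e^i=0$, Lemma 2 applies to the starred quantities. The next lemma is the known oracle expansion [4, 8]. We include a short proof because we shall need its uniformity over $\mathcal P_q(B)$. Put

$$S_a(u)=\{n\hat p_0^*\hat p_a^*(u)\}^{-1}\sum_i\mathbb I^{*i}k_a(u,\xi_a^i)\varepsilon^i.$$

Its conditional variance given $X^1,\dots,X^n$ is at most $C/(nh)$. Together with Lemma 1, this gives, for fixed $u$,

$$|S_a(u)|+\|S_a\|_2=O_p((nh)^{-1/2}),\qquad\|S_a\|_\infty=O_p(h^2\sqrt{\log n}). \tag{13}$$

**Lemma 3.** *Under (B1)–(B5), $\|\hat f_a^*-f_a\|_\infty=O_p(h)$. Uniformly on $I_a^\circ$,*

$$\hat f_a^*-f_a=S_a+h^2\beta_a+o_p(h^2).$$

**Proof.** Take $g_0=f_0$ and $g_a(u)=\int_0^1k_a(u,z)f_a(z)\,dz/\ell_a(u)$, and let $d_a=f_a-\mathcal K_ag_a$. Both $g_a-f_a$ and $d_a$ are uniformly $O(h)$. On $I_a^\circ$, $g_a=f_a+\frac12\kappa_2h_a^2f_a''+o(h^2)$. For $F\in C^1[0,1]$, put

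$$\mathcal B_aF(u)=\int_0^1k_a(u,z)\{f_a(z)-g_a(u)\}F(z)\,dz.$$

By the choice of $g_a$, we may replace $F(z)$ by $F(z)-F(u)$. Thus $\mathcal B_aF$ is $O(h^2)$ on $[0,1]$ and equals $\kappa_2h_a^2f_a'F'+o(h^2)$ on $I_a^\circ$. Consequently,

$$\int_0^1d_aF=\int_0^1\mathcal B_aF=\kappa_2h_a^2\int_0^1f_a'F'+o(h^2). \tag{14}$$

These expansions are uniform over functions $F$ with uniformly bounded, equicontinuous derivatives.

The residual $R^*$ of $(g_0,g)$ at the true scores satisfies

$$\hat p_0^*\hat p_a^*(u)\{R_a^*(u)-S_a(u)\}=n^{-1}\sum_i\mathbb I^{*i}k_a(u,\xi_a^i)\Bigl\{f_a(\xi_a^i)-g_a(u)+\sum_{b\ne a}d_b(\xi_b^i)\Bigr\}.$$

The summands are bounded and have variance $O(h)$. By (8), the average is uniformly within $o_p(h^2)$ of its mean, which is

$$p_0\,\mathcal B_ap_a(u)+p_0\sum_{b\ne a}\int_0^1k_a(u,z)\int_0^1d_b(v)p_{ab}(z,v)\,dv\,dz.$$

By (14), $R^*=S+h^2\tilde\beta+x$, where $x_a$ is $O_p(h^2)$ on $[0,1]$ and $o_p(h^2)$ on $I_a^\circ$. In particular, $\|x\|_1=o_p(h^2)$.

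We apply $\hat\Pi^*(\hat A^*)^{-1}$ to these three terms. The remainders below are uniform on $[0,1]$.

- By (10), $x$ is mapped to $x+o_p(h^2)$.
- By Lemma 2(i), $\tilde\beta$ is mapped to $(y_a-\int y_ap_a)_a+o_p(1)$, where $y=A^{-1}\tilde\beta$.
- Each component of $\hat Q^*S$ is an average as in Lemma 1, with bounded weights whose Lipschitz constants are $O(h^{-3})$. Hence $\hat Q^*S=o_p(h^2)$. Also $\int S_a\hat p_a^*=O_p(n^{-1/2})$. By (12), $S$ is mapped to $S+o_p(h^2)$.

Finally, (2) and (14) give

$$\int g_a\hat p_a^*=(n\hat p_0^*)^{-1}\sum_i\mathbb I^{*i}(f_a-d_a)(\xi_a^i)=-\kappa_2h_a^2\int f_a'p_a'+o_p(h^2).$$

The identity in (10) now proves the lemma, with $\beta_a^*=y_a-\int y_ap_a+\kappa_2c_a^2\int f_a'p_a'$.

This tuple satisfies the constraints in (5), and it satisfies the equations up to additive constants. Integration against $p_a$ shows that these constants vanish, since $\int\tilde\beta_ap_a=\kappa_2\sum_bc_b^2\int f_b'p_b'$. The solution of (5) is unique by (9). □

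### 4.2. Proof of Theorem 1

Under (M$_{11/4}$) and $\gamma=1/5$, Proposition 1 gives $\rho_{11/4}=o_p(n^{-3/11})=o_p(h^{1+4/11})$. It therefore suffices to treat general errors. Markov's inequality gives $\pi_n\le\{\rho_q/(\eta h)\}^q$, which is $o_p(h)$ if $\eta\to0$ slowly enough. Existence and uniqueness follow from Lemma 2(i).

Split $Q=Q_L+Q_U$ into the blocks with $b<a$ and those with $b>a$. Put $T=-(\mathrm{Id}+Q_L)^{-1}Q_U$, and define $\hat T$ likewise. The inverses exist because $Q_L$ and $\hat Q_L$ are nilpotent. The algorithm preserves the constraints, so

$$\hat f^{[l]}-\hat f=\hat T(\hat f^{[l-1]}-\hat f).$$

The map $T$ minimizes $\mathcal E(g)=\langle Ag,g\rangle$ over one component at a time. Each step lowers $\mathcal E$ by the squared $L_2(p_a)$ norm of the change. Since $Ag=(\mathrm{Id}+Q_L)(g-Tg)$, (9) gives

$$\mathcal E(g)-\mathcal E(Tg)\ge c\|g-Tg\|_2^2\ge c\,\mathcal E(g).$$

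Thus $T$ is a strict contraction for the norm $\mathcal E^{1/2}$, which is equivalent to $\|\cdot\|_2$. By Lemma 2(i), $\hat T-T=o_p(1)$ in operator norm, and the theorem follows. □

### 4.3. Proof of Theorem 2

The main step is to insert the oracle estimator into the equations built from the estimated scores, and to bound its residual. We do this for all bandwidths in (B2). Put

$$\delta_n=h^{-1/q}\rho_q,\qquad \Gamma_a=(n\hat p_0)^{-1}\sum_i(\mathbb I^i-\mathbb I^{*i})f_a(\xi_a^i).$$

**Proposition 2.** *Assume (B1)–(B5) and $\delta_n=O_p(h^2)$ for some $q>2$. Assume also that $\max_i|e^i|=o_p(1)$, or that all $f_a$ are Lipschitz on $\mathbb R$. Then, uniformly on $I_a^\circ$,*

$$\hat f_a-\hat f_a^*=-\Gamma_a+O_p(\delta_n)+o_p(h^2), \tag{15}$$

$$\check f_a-\hat f_a^*=O_p(\delta_n)+o_p(h^2). \tag{16}$$

*Both differences are $o_p(h)$ uniformly on $[0,1]$, and $|\Gamma_a|\le C(\nu_n+\rho_1)$.*

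**Proof.** Take $\eta=(\log n)^{-2}$. Then $\pi_n=O_p(\eta^{-q}h^{q+1})=o_p(h^2)$, so Lemma 2 applies and $\nu_n\le C\eta h$. Under either of the two alternative assumptions,

$$|f_b(\hat\xi_b^i)-f_b(\xi_b^i)|\le C|e^i|\quad\text{for all }b\text{ and all }i\text{ with }\mathbb I^i=1. \tag{17}$$

This gives the bound on $\Gamma_a$. Note also that $\rho_1\le\rho_q\le\delta_n$.

Let $g=\hat f^*$ and $g_0=\hat f_0^*=f_0+O_p(n^{-1/2})$. Write $g_b=f_b+(g_b-f_b)$ and use (6) and Lemma 3. This yields

$$\|\mathcal K_bg_b-f_b\|_\infty=O_p(h),\qquad\operatorname{Lip}(\mathcal K_bg_b)=O_p(1). \tag{18}$$

*The residual of the oracle.* For $z\in I$, put

$$H(u,z)=k_a(u,z_a)\Bigl\{m(z)-g_0-g_a(u)-\sum_{b\ne a}\mathcal K_bg_b(z_b)\Bigr\}.$$

The expression in braces has Lipschitz constant $O_p(1)$ in $z$, and it is $O_p(h)$ wherever $k_a(u,z_a)\ne0$. Hence, uniformly in $u$, $H$ is $O_p(1)$ and has Lipschitz constant $O_p(1/h)$ in $z$.

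The residual of $(g_0,g)$ at the true scores is zero. Subtracting it from the residual $R$ at the estimated scores gives

$$\begin{aligned}\hat p_0\hat p_a(u)R_a(u)={}&n^{-1}\sum_iw_i(u)\varepsilon^i+n^{-1}\sum_i\mathbb I^ik_a(u,\hat\xi_a^i)\{m(\xi^i)-m(\hat\xi^i)\}\\&+n^{-1}\sum_i\{\mathbb I^iH(u,\hat\xi^i)-\mathbb I^{*i}H(u,\xi^i)\},\end{aligned}$$

with $w_i$ as in (11). The bounds following (11) give

$$n^{-1}\sum_iw_i(u)^2\le Ch^{-2}(\eta^2h+\pi_n+\nu_n)\le C\eta/h.$$

Since $\eta\log n\to0$, Lemma 1 shows that the first term is uniformly $o_p(h^2)$. The other two terms are bounded by $O_p(1)$ times

$$\frac1{nh}\sum_{i\in W_a(u)}|e^i|+\frac1n\#\{i\in W_a(u):i\text{ is a crossing}\}. \tag{19}$$

By Hölder's inequality, the first part of (19) is at most $h^{-1}(Ch)^{1-1/q}\rho_q\le C\delta_n$. The second part is at most $\nu_n=o_p(h)$.

For $u\in I_a^\circ$, the second part is smaller. A crossing in $W_a(u)$ with $|e^i|\le\eta h$ has both $\xi_a^i$ and $\hat\xi_a^i$ in $(0,1)$. Some other coordinate $\xi_b^i$ must then be within $\eta h$ of $0$ or $1$. Such points lie in at most $2D$ rectangles of volume $O(\eta h^2)$. By (7), the second part of (19) is at most $\pi_n+C\eta h^2=o_p(h^2)$.

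Thus $R_a$ is $O_p(\delta_n)+o_p(h^2)$ uniformly on $I_a^\circ$, and $o_p(h)$ uniformly on $[0,1]$. The complement of $I_a^\circ$ has length $4h_a$, so $\|R\|_1=O_p(\delta_n)+o_p(h^2)$. By (10), these three bounds also hold for

$$\Delta=\hat f-\hat\Pi g.$$

*The original centering.* The oracle constraint gives

$$\hat p_0\int g_a\hat p_a=n^{-1}\sum_i\{\mathbb I^i\mathcal K_ag_a(\hat\xi_a^i)-\mathbb I^{*i}\mathcal K_ag_a(\xi_a^i)\}.$$

By (18), the indices that are not crossings contribute $O_p(\rho_1)$. By (17) and (18), the crossings contribute $\hat p_0\Gamma_a+O_p(\rho_1+h\nu_n)$. Since $\hat f_a-g_a=\Delta_a-\int g_a\hat p_a$, the assertions about $\hat f_a$ follow.

*The new centering.* The denominator in (4), divided by $n$, equals $\hat p_0+O_p(h)$. By (7), the fraction of indices with $\mathbb I^i=1$ and $|\hat\xi_a^i-u|\le h_a+h$ is at most $Ch$ for all $u$. Therefore $|\Lambda_a(x)|\le C\|x\|_1$ for every bounded function $x$. As $\Lambda_a$ is linear and $\Lambda_a(1)=1$,

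$$\check f_a-g_a=\Delta_a-\Lambda_a(\Delta_a)-\Lambda_a(g_a).$$

It remains to show that $\Lambda_a(g_a)=O_p(\delta_n)+o_p(h^2)$.

Let $\bar g(x)=\mathcal K_ag_a([x])$ for $x\in\mathbb R$. Its supremum norm and Lipschitz constant are $O_p(1)$. The numerator of $\Lambda_a(g_a)$ is $\sum_i(\Phi_1+\Phi_2)(\hat\xi^i)$, where

$$\Phi_1(z)=1(z\in I)\{\mathcal K_ag_a(z_a)-\bar g(z_a)\},\qquad\Phi_2(z)=\omega(z)\bar g(z_a).$$

We replace $\hat\xi^i$ by $\xi^i$ in this sum. On $I$, the function $\Phi_1$ is $O_p(h)$ and has Lipschitz constant $O_p(1)$. Its average therefore changes by $O_p(\rho_1+h\nu_n)$. For $\Phi_2$, we distinguish three kinds of indices.

- Those with $|e^i|>\eta h$ change the average by $O_p(\pi_n)$.
- Those with $|e^i|\le\eta h$ and $\xi^i$ farther than $2h$ from $\partial I$ have $\omega(\hat\xi^i)=\omega(\xi^i)$. They change it by $O_p(\rho_1)$.
- The remaining indices form a fraction at most $Ch$. By Hölder's inequality, they change it by $O_p(h^{-1})h^{1-1/q}\rho_q=O_p(\delta_n)$.

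At the true scores, the oracle constraint gives

$$\begin{aligned}n^{-1}\sum_i(\Phi_1+\Phi_2)(\xi^i)&=n^{-1}\sum_i\{\omega(\xi^i)-\mathbb I^{*i}\}\bar g(\xi_a^i)\\&=\int_I\{\omega(z)-1\}\bar g(z_a)p(z)\,dz+O_p(n^{-1/2}).\end{aligned} \tag{20}$$

To justify the last step for the random function $\bar g$, write $\bar g(x)=\bar g(0)+\int_0^11(s<x)\bar g'(s)\,ds$. The centered averages of $\{\omega(\xi^i)-\mathbb I^{*i}\}1(s<\xi_a^i)$ have mean absolute value at most $Cn^{-1/2}$ for every $s$. Their absolute integral over $s$ is thus $O_p(n^{-1/2})$, and $|\bar g(0)|+\|\bar g'\|_\infty=O_p(1)$.

On $I$, $\omega-1$ is a finite sum of products of factors $\chi(z_b/h)$ or $\chi((1-z_b)/h)$, taken over distinct coordinates $b$. In each product, integrate first over one of these coordinates $z_b$. On the support of its factor, $\bar g(z_a)$ does not depend on $z_b$, even when $b=a$. The two vanishing moments of $\chi$ and a first-order expansion of $p$ then show that the integral in (20) is $o(h^2)\|\bar g\|_\infty$. This completes the proof of the proposition. □

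*Proof of part (i).* Under (M$_{11/3}$), Proposition 1 gives $\rho_{11/3}=o_p(n^{-5/11})$, which is the general condition at $q=11/3$. The general condition says that $\delta_n=o_p(h^2)$. It also implies

$$\max_i|e^i|\le n^{1/q}\rho_q=o_p\bigl(n^{(4-2q)/(5q)}\bigr)=o_p(1).$$

The equivalence with the oracle now follows from (16). The three rates follow from Proposition 2, Lemma 3 and (13).

For the limit law, consider the sums $n^{-3/5}\sum_i\mathbb I^{*i}k_a(u_a,\xi_a^i)\varepsilon^i$. Their variances tend to $c_a^{-1}p_0p_a(u_a)v_a(u_a)\int K^2$, and their covariances are $O(n^{-1/5})$. Each summand is at most $Cn^{-2/5}|\varepsilon^i|$ in absolute value, so the Lyapunov sum of order $\alpha$ is $O(n^{1-2\alpha/5})=o(1)$. Since $\hat p_0^*\hat p_a^*(u_a)\to p_0p_a(u_a)$ in probability, Lemma 3 gives the stated limit.

*Proof of part (ii).* Condition (M$_4$) implies (M$_{11/3}$). By Proposition 2, it suffices to show that $\nu_n=o_p(n^{-2/5})$. Fix $t,M>0$, and consider the event $\theta_n\le Mn^{-1/2}$, with $\theta_n$ as in Proposition 1. On this event, every crossing satisfies

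$$\operatorname{dist}(\xi^i,\partial I)\le tn^{-2/5}\qquad\text{or}\qquad Z^i>tn^{1/10}/M.$$

The first event has probability at most $Ctn^{-2/5}$. The second has probability $o(n^{-2/5})$, because $E(Z^1)^4<\infty$. Apply Markov's inequality, let $n\to\infty$, and then let $t\to0$ and $M\to\infty$. □

### 4.4. Proof of Theorem 3

Fix $r\in(q,4)$. Let $G(x)=\min(x,1-x)^{-1/r}$ for $0<x<1$. Let $G(x)=-\frac12\int_0^1G$ on $(-2,-1)\cup(2,3)$, and let $G(x)=0$ elsewhere. Then $\int G(x)\,dx=\int xG(x)\,dx=0$.

Generate $(\xi,\zeta)$ from one of two types, each with probability $1/2$.

1. The variable $\xi$ is uniform on $[-3,3]$, and $\zeta=G(\xi)$.
2. We have $(\xi,\zeta)=(\pm U,\pm U/2)$ with independent fair signs, where $P(U>t)=(3/t)^r$ for $t\ge3$.

Put $X=\xi\phi_1+\zeta\phi_2$ for orthonormal $\phi_1,\phi_2$, and $Y=\xi-1/2+\varepsilon$ with independent standard normal $\varepsilon$. The variables $\xi$ and $\zeta$ are centered and uncorrelated, and

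$$E\zeta^2\le\frac{11}8\cdot\frac r{r-2}<\frac92\cdot\frac r{r-2}\le E\xi^2.$$

Hence $\xi$ is the first score and $f_1(u)=u-1/2$. Conditions (B3)–(B5) hold, and so does (M$_{q'}$) for every $q'<r$.

Write $\hat\phi_1=\phi_1\cos\theta+\phi_2\sin\theta$. Then $\theta=o_p(1)$ and $\tan2\theta=2\hat c_{12}/(\hat c_{11}-\hat c_{22})$, where $(\hat c_{kl})$ is the sample covariance matrix of $(\xi,\zeta)$. The product $\xi\zeta$ is centered, and both its tails are asymptotic to the same multiple of $x^{-r/2}$. Let $b_n=n^{2/r-1}$. By the stable central limit theorem, $\theta/b_n$ converges in law to a nondegenerate symmetric stable variable.

Put $s=|\sin\theta|^{r/(r+1)}$. Then $n^{(r-2)/(r+1)}s$ converges in law to a strictly positive variable. Also $n^{-1/2}=o(b_n)$ and $b_n=o_p(s)$.

All observations of the second type have $|\hat\xi^i|\ge2$. Uniformly over those of the first type,

$$\hat\xi^i=\xi^i+G(\xi^i)\sin\theta+o_p(b_n).$$

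We treat $\theta>0$, since the other case follows by the reflection $x\mapsto1-x$. Observations of the first type outside $(0,1)$ move by $O_p(b_n)$. For $x\in(0,1)$, we have $x+G(x)\sin\theta\ge s$. For $x\in(1-s/2,1)$, we have $x+G(x)\sin\theta\ge1+s/2$.

For (i), choose $r<11/4$. Then $(r-2)/(r+1)<1/5$, so $h=o_p(s)$. No estimated score lies in $[s/4,3s/4]$, and hence $\hat p_1=0$ on $[s/3,2s/3]$.

For (ii), choose $r>11/3$. Then (M$_{11/3}$) holds and $\max_i|e^i|=o_p(1)$. By (15) and Lemma 3,

$$\hat f_1(u)-f_1(u)=-\Gamma_1+O_p(n^{-2/5}).$$

The observations that enter $[0,1]$ contribute $O_p(b_n)$ to $\Gamma_1$. Those that leave do so through the right endpoint, and they have $f_1(\xi^i)\ge1/4$. They include all observations in $(1-s/2,1)$, whose fraction is $s/24+O_p(n^{-1/2})$. Thus $|\Gamma_1|\ge cs$. Since $r<4$, we have $(r-2)/(r+1)<2/5$, and so $n^{2/5}|\Gamma_1|\to\infty$ in probability. □

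### 4.5. Proof of Theorem 4

*Upper bound.* The classes decrease as $q$ increases, so we may assume $q\le11/3$. The $O_p$ bound of Proposition 1 is uniform over $\mathcal P_q(B)$. In particular, the two sign conventions for $\hat\phi_a$ agree with probability tending to one, uniformly. Our choice of $\gamma$ gives $n^{-(q-2)/q}=h^{2+1/q}$, so $\delta_n=O_p(h^2)$ uniformly. The $f_a$ are Lipschitz on $\mathbb R$, and Proposition 2 applies.

The constants and probability bounds in (6)–(13) and in Lemmas 1 and 2 depend on the law only through $B$. The same is true in the proofs of Lemma 3 and Proposition 2, except for the $o(h^2)$ Taylor remainders for $g_a$, for $\mathcal B_aF$ and in (20). Those use moduli of continuity of $f_a''$ and $\nabla p$, but they are $O(h^2)$ uniformly over the class. With this replacement, the two proofs give, uniformly,

$$\check f_a(u)-f_a(u)=S_a(u)+O_p(h^2)=O_p(r_n).$$

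*A family of models.* The lower bounds combine a narrow bump in the design with rare distant atoms. Such atoms are a familiar device in heavy-tailed mean estimation [2]. Part (iii) is an individual lower bound in the spirit of [3, Chapter 3].

Let $a=(j,k)$, and let $\mathcal H$ be the plane spanned by $\psi_a$ and $\psi_{j,L_j+1}$. For $b=(j',k')$, put $M_b=4+L_{j'}-k'$, and write $M=M_a$. For $b\ne a$, let the coefficient of $X_{j'}$ along $\psi_b$ be uniform on $[-M_b,M_b]$. These coefficients are independent of each other and of all variables below. The only other part of the curves is a vector $V\in\mathcal H$, added to $X_j$.

Fix a smooth function $g$ supported in $[-3,3]$ with $g(s)=s$ on $[-2,2]$. A model is specified by a map $\Psi:[-M,M]\to\mathcal H$ with $\int\Psi=0$ and by a symmetric, purely atomic measure $N$ on $\mathcal H$.

- With probability $1-N(\mathcal H)$, let $V=\Psi(U)$ and $Y=g(U)+\varepsilon$, where $U$ is uniform on $[-M,M]$.
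- Otherwise, draw $V$ from the normalized measure $N$ and let $Y=\varepsilon$.

The noise $\varepsilon$ is independent and standard normal.

Let $\phi$ be the leading eigenvector of $\operatorname{Cov}(V)$, with $\langle\phi,\psi_a\rangle\ge0$, and put $F=\langle\Psi,\phi\rangle$. For a small fixed $c_0>0$, call the model *admissible* if $F$ has a twice continuously differentiable version and

$$\begin{gathered}N(\mathcal H)\le c_0,\qquad\|\operatorname{Cov}(V)-\tfrac13M^2\psi_a\otimes\psi_a\|\le c_0,\qquad\|F-\mathrm{id}\|_{C^2}\le c_0,\\E\|V\|^q\le M^q,\qquad|\langle v,\phi\rangle|\ge M+1\ \text{ for every atom }v\text{ of }N.\end{gathered} \tag{21}$$

In an admissible model, the relevant eigenvalues are separated, $\phi_a=\phi$ and $\xi_a=\langle V,\phi\rangle$. On $[-1,2]^D$, the density of $\xi$ is

$$\{1-N(\mathcal H)\}\,(F^{-1})'(z_a)\prod_b(2M_b)^{-1}.$$

Also $E(Y\mid X)=g(F^{-1}(\xi_a))$, where $g\circ F^{-1}$ is extended by zero to a $C^2$ function on $\mathbb R$. Hence all admissible models belong to $\mathcal P_q(B)$ when $B$ is large. Given $\xi\in I$, the variable $U$ is uniform on $[F^{-1}(0),F^{-1}(1)]$, so

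$$f_a(u)=F^{-1}(u)-\tfrac12\{F^{-1}(0)+F^{-1}(1)\}. \tag{22}$$

This is a Lipschitz function of $F$ in the supremum norm.

Call an admissible model *regular* if $\Psi$ is infinitely differentiable, $N$ has finitely many atoms, and all inequalities in (21) are strict. The model $P_0$ with $\Psi(s)=s\psi_a$ and $N=0$ is regular. Define the distance between two models by

$$\mathsf d(P,\tilde P)=\mathrm{TV}(P,\tilde P)+\|\Psi-\tilde\Psi\|_{L_q}+\int(1+\|v\|^q)\,d|N-\tilde N|(v)+\|F-\tilde F\|_{C^2}.$$

*Two perturbations of a regular model.* Let $q\le11/3$ and $t=n^{-(q-2)/(2q+1)}$, so that $t^2=r_n$ and $t^{2+1/q}=n^{2/q-1}$. Fix a smooth even function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$ and $\int\varphi=0$.

Let $P$ be regular, and let $\phi^\perp\in\mathcal H$ be a unit vector orthogonal to $\phi$. For $\sigma\in(0,1)$, put

$$w(s)=\sigma t^{-1/q}F'(s)\,\varphi\bigl((F(s)-u)/t\bigr).$$

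For large $n$, a change of variables gives $\int w=\int wF=0$. Moreover, $\|w\|_{L_q}\le C\sigma$ and $\|w\|_{L_2}\to0$.

Obtain $P'$ from $P$ by replacing $\Psi$ with $\Psi+w\phi^\perp$. The covariance of $V$ stays diagonal in the basis $(\phi,\phi^\perp)$ and changes by $o(1)$. Hence $\phi$, $F$ and $f_a(u)$ are unchanged. Also $\mathrm{TV}(P,P')=O(t)$.

Obtain $P''$ by giving weight $1-1/(2n)$ to $P'$ and adding two atoms of mass $1/(4n)$ at $\pm\sigma n^{1/q}(\phi+\phi^\perp)$. Then

$$\mathrm{TV}\bigl((P')^{\otimes n},(P'')^{\otimes n}\bigr)\le1/2. \tag{23}$$

Under $P''$, the off-diagonal covariance is $\sigma^2t^{2+1/q}/2$, and the diagonal entries change by $o(1)$. The leading eigenvector is therefore $\phi\cos\theta+\phi^\perp\sin\theta$, with $\theta\sim c_P\sigma^2t^{2+1/q}$. Here and below, $c_P$ and $C_P$ are positive constants depending on $P$.

The function $\tilde F$ of the model $P''$ satisfies

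$$\tilde F=F\cos\theta+(\langle\Psi,\phi^\perp\rangle+w)\sin\theta=F+w\sin\theta+O(\theta)\quad\text{in }C^2,$$

and $\|w^{(l)}\sin\theta\|_\infty\le C_P\sigma^3t^{2-l}$ for $l=0,1,2$. It follows that, for $\sigma$ small and then $n$ large, both $P'$ and $P''$ are regular and lie within distance $C_P\sigma$ of $P$.

At the point $F^{-1}(u)$, we have $\tilde F-F\ge c_P\sigma^3t^2$ for large $n$, because $\theta=o(t^2)$. At $F^{-1}(0)$ and $F^{-1}(1)$, the function $w$ vanishes and $\tilde F-F=o(t^2)$. By (22), the values of $f_a(u)$ under $P'$ and $P''$ differ by at least $c_P\sigma^3t^2$. Together with (23), and after halving $c_P$, this shows that every estimator $T_n$ satisfies

$$\max_{\tilde P\in\{P',P''\}}\tilde P\bigl(|T_n-f_a(u)|\ge c_P\sigma^3r_n\bigr)\ge1/4. \tag{24}$$

*Proof of (ii).* For $q\le11/3$, apply (24) with $P=P_0$ and a fixed small $\sigma$.

For $q>11/3$, keep the design of $P_0$ and let $t=n^{-1/5}$. Compare $Y=\varepsilon$ with $Y=\sigma t^2\varphi((\xi_a-u)/t)+\varepsilon$. The two values of $f_a(u)$ differ by $\sigma n^{-2/5}$. The Kullback–Leibler divergence between the two samples is at most $Cn\sigma^2t^5=C\sigma^2$. For small $\sigma$, Pinsker's inequality gives the bound in (23), and the claim follows. This is the usual two-point argument [12].

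*Proof of (iii).* Starting from $P_0$, we construct regular models $P_l$ and integers $n_1<n_2<\cdots$. Let $c_1\in(0,1/20)$ be small. Given $P_{l-1}$, choose first $\sigma$ small and then $n_l$ large, so that (24) applies, $c_{P_{l-1}}\sigma^3\ge2x_{n_l}$, and both perturbations lie within distance

$$c_12^{-l}\min\bigl\{1,\ n_i^{-1},\ x_{n_i}r_{n_i}:1\le i<l\bigr\}$$

of $P_{l-1}$. Let $P_l$ be a perturbation attaining the maximum in (24). Then

$$P_l\bigl(|T_{n_l}-f_a(u)|\ge2x_{n_l}r_{n_l}\bigr)\ge1/4.$$

The successive distances are summable. Hence $\Psi_l$ converges in $L_q$, $N_l$ converges in weighted total variation, and $F_l$ converges in $C^2$. The limits of $\Psi_l$ and $N_l$ define a law $P$. It is the weak limit of $P_l$, and therefore also its total variation limit.

The covariances converge, and so do their leading eigenvectors. Thus the limit of $F_l$ is a version of $\langle\Psi,\phi\rangle$, and the inequalities (21) pass to the limit. For the last of them, note that each atom of $N$ is an atom of $N_l$ for all large $l$. So $P$ is admissible and belongs to $\mathcal P_q(B)$.

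By construction, $\mathsf d(P,P_l)\le c_1\min(n_l^{-1},x_{n_l}r_{n_l})$. The laws of samples of size $n_l$ under $P$ and $P_l$ therefore differ by at most $1/20$ in total variation. By (22), the two values of $f_a(u)$ differ by at most $x_{n_l}r_{n_l}$ if $c_1$ is small enough. Consequently, for every $l$,

$$P\bigl(|T_{n_l}-f_a(u)|\ge x_{n_l}r_{n_l}\bigr)\ge\frac14-\frac1{20}=\frac15.$$

This completes the proof. □
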